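# Gaussian Phase Transitions in Rate Distortion Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the signal class $\mathcal S$ be the image of the unit ball of a Banach space $E$ under a bounded linear map into a Banach space $X$, and let $s^*<\infty$ be its optimal compression rate. We ask when the worst case over $\mathcal S$ is the typical case for a Gaussian process. If $E$ is K-convex and $s^*\ge1$, we construct a Gaussian measure on $E$, conditioned on the unit ball, under which every codec almost surely fails to attain any rate above $s^*$. If in addition $E$ is $p$-smooth and $X$ is $q$-uniformly convex, it suffices that $s^*\ge 1/p-1/q$. These thresholds are optimal for the respective classes of spaces, and the first result characterizes K-convexity. For arbitrary spaces, the hardest Gaussian measure has rate at most $\max\{s^*+1/2,1\}$, and this bound is attained for every $s^*>0$.

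The main tool is an inequality that bounds the entropy numbers of an operator by Gaussian small ball radii. Our lower bounds also apply to adaptive and randomized algorithms that use unquantized linear measurements.

**Keywords:** Rate distortion theory, phase transition, Gaussian measures, small ball probabilities, entropy numbers, K-convexity.

**MSC classification:** 41A46, 46B07, 60G15, 68P30.

## 1 Introduction

The optimal compression rate $s^*$ of a signal class describes its worst elements. Grohs, Klotz and Voigtlaender [8] showed that for Besov and Sobolev balls it also describes typical elements: under a suitable probability measure, the signals on which a given codec beats $s^*$ form a null set. Matt, Riegler and Voigtlaender [17] recently extended this to general convex classes whose entropy has a limiting exponent.

How much such a statement says about typical signals depends on the measure. The standard model of a random signal in information theory and statistics is a Gaussian process. We study when the measure can be taken Gaussian, and how much is lost when it cannot. The answer is governed by the geometry of the norms and requires no basis or wavelet system.

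### 1.1 Compression rates and Gaussian priors

Throughout, $T:E\to X$ is a nonzero bounded linear operator between real Banach spaces, $\mathcal B_E$ is the closed unit ball of $E$, and $\mathcal S=T(\mathcal B_E)$. Every compact, convex, symmetric class other than $\{0\}$ has this form.

The entropy number $e_n(T)$ is the infimum of the $\varepsilon$ for which $2^n$ balls of radius $\varepsilon$ cover $\mathcal S$. The *optimal compression rate* is
$$s^*=\sup\{s\ge0: e_n(T)=O(n^{-s})\}.$$
A *codec* is a sequence of maps $\Delta_R:\mathcal S\to X$ taking at most $2^R$ values. It *attains the rate $s$ at $x$* if $\|x-\Delta_R(x)\|=O(R^{-s})$. Each rate below $s^*$ is attained on all of $\mathcal S$ by some codec. The first two notions below come from [8].

**Definition 1.1.**

1. A Borel probability measure on $\mathcal S$ *exhibits a phase transition* if, for every codec and every $s>s^*$, the signals at which the rate $s$ is attained have outer measure zero.
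2. It is *critical* if for every $s>s^*$ there are $c,\varepsilon_0>0$ such that all balls of radius $\varepsilon<\varepsilon_0$ have measure at most $2^{-c\varepsilon^{-1/s}}$.
3. A *Gaussian prior* is the law of a centered Radon Gaussian vector $G$ in $E$, conditioned on $\|G\|\le1$. It is said to have property 1 or 2 if its image under $T$ does.

We use three geometric conditions. Let $1\le p\le2\le q\le\infty$.

- A space is *$p$-smooth* if it has an equivalent norm with modulus of smoothness $O(t^p)$. Every space is $1$-smooth.
- It is *$q$-uniformly convex* if it has an equivalent norm with modulus of convexity at least $ct^q$. For $q=\infty$ we impose no condition.
- It is *K-convex* if it does not contain the spaces $\ell^1_N$ uniformly. An equivalent analytic condition is recalled in Section 3.1. Every $p$-smooth space with $p>1$ is K-convex.

**Convention.** The space $E$ is $p$-smooth, the space $X$ is $q$-uniformly convex, and
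$$\theta=\frac1p-\frac1q .$$
The choice $p=1$, $q=\infty$, $\theta=1$ is always available.

### 1.2 Our contributions

#### 1.2.1 Gaussian phase transitions

**Theorem 1.2.** *Let $E$ be K-convex and $s^*<\infty$.*

*(i) If $s^*\ge\theta$, there is a Gaussian prior that exhibits a phase transition.*

*(ii) If $s^*>\theta$ and $\mathcal S$ carries any critical measure, this Gaussian prior is critical.*

*Proof.* See Section 3.4. ∎

The threshold is $1$ for arbitrary $X$. It is $1/2$ if $X$ is a Hilbert space, and $0$ if moreover $E$ is $2$-smooth. For reflexive Sobolev spaces on Lipschitz domains, the inequality $s^*>\theta$ is exactly the compact embedding condition of [8]; see Section 4.1.

**Corollary 1.3.** *A Banach space $E$ is K-convex if and only if every operator from $E$ into a Banach space with $1\le s^*<\infty$ admits a Gaussian prior that exhibits a phase transition.*

*Proof.* Combine Theorems 1.2 and 2.3 with Proposition 4.4. ∎

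#### 1.2.2 Quantitative bounds

For $n\ge1$ define the *Gaussian small ball radius*
$$r_n(T)=\sup\big\{\varepsilon\ge0:\ \Pr(\|TG\|<\varepsilon)\le2^{-n}\text{ for some }G\big\},$$
where $G$ ranges over finite-dimensional centered Gaussian vectors in $E$ with $\mathbb E\|G\|^2\le1$. These numbers are positive and nonincreasing. Put
$$s^{\mathrm G}=\sup\{s\ge0:r_n(T)=O(n^{-s})\}.$$
Theorem 2.3 identifies $s^{\mathrm G}$ as the compression rate of the hardest Gaussian prior.

A union bound gives $r_{n+1}(T)\le2e_n(T)$. Our main estimate goes in the opposite direction.

**Theorem 1.4.** *Let $\beta>\theta$. Put $\kappa_n=1$ if $E$ is K-convex and $\kappa_n=\sqrt n$ otherwise. There is an integer $C=C(E,X,p,q,\beta)$ such that, for all $T:E\to X$ and all $n\ge1$,*
$$e_{Cn}(T)\le C\,\kappa_n\log^7(2n)\,\sup_{m\ge n}\Big(\frac mn\Big)^{\beta}r_m(T).$$

*Proof.* See Section 3.3. ∎

This determines the largest possible gap between the two rates.

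**Theorem 1.5.**

*(i) If $E$ is K-convex, then $s^*\le s^{\mathrm G}\le\max\{s^*,\frac1p-\frac1q\}$.*

*(ii) For arbitrary $E$, we have $s^*\le s^{\mathrm G}\le\max\{s^*+\frac12,\,1-\frac1q\}$.*

*(iii) Let $0<s<\infty$, $2\le q\le\infty$ and, in the case of (i), $1<p\le2$. Each upper bound is attained by some operator that satisfies its hypotheses and has $e_n(T)=n^{-s+o(1)}$.*

*Proof.* See Sections 3.4 and 4.3. ∎

#### 1.2.3 Lower bounds for learning without quantization

Criticality is a statement about bits, whereas learning procedures often receive real numbers. A Gaussian prior controls both.

An *$(R,n)$-algorithm* $\mathcal A$ first receives $R$ bits that depend arbitrarily on $f\in E$. It then observes $\varphi_1(f),\dots,\varphi_n(f)$, where $\varphi_i\in E^*$ may depend on the bits and on the earlier answers. Finally it returns $\mathcal A(f)\in X$. For each fixed bit string, the query and output rules are everywhere defined and measurable. A randomized algorithm is a jointly measurable random choice of such an algorithm.

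**Theorem 1.6.** *For every $T$ there is a Gaussian prior $\mathbb P$ with the following properties.*

*(i) Let $s>s^{\mathrm G}$ and let $\mathcal A_n$ be $(n,n)$-algorithms. Then the set of $f$ with $\|Tf-\mathcal A_n(f)\|=O(n^{-s})$ is $\mathbb P^*$-null. Moreover, no sequence of randomized $(n,n)$-algorithms has worst-case expected error $O(n^{-s})$ on $\mathcal B_E$.*

*(ii) Under the hypotheses of Theorem 1.2(ii), for every $s>s^*$ there is $\varepsilon_0>0$ such that every $(R,n)$-algorithm satisfies*
$$\mathbb P^*\big(\|Tf-\mathcal A(f)\|\le\varepsilon\big)\le 2^{R-\varepsilon^{-1/s}}\Big(1+\frac{2\|T\|\sqrt n}{\varepsilon}\Big)^{n},\qquad 0<\varepsilon<\varepsilon_0 .$$

*Proof.* See Theorem 2.3 and Section 3.4. ∎

When point evaluations are continuous on $E$, this covers neural networks trained on $n$ samples, whatever their size, activation function and real weights.

Theorems 1.5 and 1.6 also give a form of Carl's inequality [4] for adaptive randomized algorithms. Suppose such algorithms attain the worst-case rate $s$. Then $s^*\ge s$ if $E$ is K-convex and $s>\theta$, and $s^*\ge s-\frac12$ for arbitrary spaces if $s>1$.

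### 1.3 Related literature

The measures in [8] are built from uniform distributions on blocks of wavelet coefficients, following Maiorov, Meir and Ratsaby [16]. By [17, Theorem 1.8], a critical measure exists on $T(\mathcal B_E)$ whenever $e_n(T)=n^{-s+o(1)}$ with $0<s<\infty$. Theorem 1.5(iii) shows that in this generality it cannot be chosen Gaussian.

For ellipsoids in Hilbert space, the agreement between Kolmogorov entropy and least favorable Gaussian sources is classical; see Donoho [6]. Kuelbs and Li [11] and Li and Linde [15] relate the small ball probabilities of a *given* Gaussian measure to the entropy of its Cameron–Martin ball, and [5] relates them to quantization. In our problem the unit ball is given and need not be Hilbertian, and the Gaussian measure has to be found.

The closest antecedent of Theorem 1.4 is the work of Milman and Pisier on Dudley's volume conjecture; see [18] and [21, Chapter 9]. It compares entropy with volumes of projections for subsets of Hilbert space, at rates above $1/2$. We borrow its halving argument (Lemma 3.2). For operators whose domain and dual target have type 2, entropy numbers were compared with other approximation quantities by Gordon, König and Schütt [7].

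Our proof has two further ingredients. A martingale argument, using Pisier's inequality for smooth spaces [19], takes us below the exponent $1/2$. A joint optimization over Gaussian vectors in $E$ and $X^*$ removes the need for either space to be Hilbertian. The latter is inspired by Lewis's determinant maximization [14].

Gaussian measures were used for Monte Carlo lower bounds by Heinrich [9], and by Kunsch [13], whose bounds involve Bernstein numbers. Krieg, Novak and Ullrich [10] showed that adaption and randomization improve the rate on symmetric convex classes by at most one. With Carl's inequality, this gives $s^*\ge s-1$ in the setting of Section 1.2.3.

Our results concern exponents and make no claim about the rate $s=s^*$ itself. We do not know whether smoothness and uniform convexity can be replaced by Rademacher type and cotype.

### 1.4 Outline

Section 2 constructs the prior and relates it to $r_n(T)$. Section 3 proves the entropy inequality and its consequences. Section 4 treats Sobolev spaces and proves sharpness. The appendices list the classical results we use, labelled (A1)–(A7), and prove the halving lemma.

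### 1.5 Notation

The space $\mathbb R^m$ carries the Euclidean norm $|\cdot|$, and $g$ denotes a standard Gaussian vector in the Euclidean space at hand. Singular values are written $\sigma_1\ge\sigma_2\ge\cdots$. We put $[A,A'](v,v')=Av+A'v'$. The exponent conjugate to $q$ is $q'$, so that $\frac1p+\frac1{q'}=1+\theta$. Outer measure is denoted by $\mathbb P^*$.

Constants $c,C>0$ may change from line to line. We freely use the elementary relations
$$e_0(T)=\|T\|,\qquad e_{n+m}(T+T')\le e_n(T)+e_m(T'),\qquad e_{n+m}(TT')\le e_n(T)\,e_m(T').$$

## 2 General results on Gaussian priors in Banach spaces

No geometric assumptions are needed in this section.

**Lemma 2.1.** *We have $r_{n+1}(T)\le2e_n(T)$. In particular $s^*\le s^{\mathrm G}$.*

*Proof.* Let $\varepsilon>e_n(T)$ and $\mathbb E\|G\|^2\le1$. With probability at least $3/4$, the vector $TG$ lies in $2\mathcal S$, which is covered by $2^n$ balls of radius $2\varepsilon$. One of these balls has probability greater than $2^{-n-1}$. By Anderson's inequality (A1), so does the centered ball of the same radius. ∎

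### 2.1 Construction of the prior

For $j\ge1$ choose independent finite-dimensional centered Gaussian vectors $G_j$ with
$$\mathbb E\|G_j\|^2\le1,\qquad \Pr\big(\|TG_j\|<r_{2^j}(T)/2\big)\le2^{-2^j}.$$
The series $G=\sum_jG_j/(4j^2)$ converges in $L^2(E)$ and has norm less than $1/2$ there. Hence $\Pr(\|G\|\le1)\ge3/4$. Let $\mathbb P$ be the associated Gaussian prior, and put
$$\varepsilon_j=\frac{r_{2^j}(T)}{20j^2}.$$

**Proposition 2.2.** *For every $(R,n)$-algorithm, every $j\ge1$ and $0<\varepsilon\le\varepsilon_j$,*
$$\mathbb P^*\big(\|Tf-\mathcal A(f)\|\le\varepsilon\big)\le2^{R+1-2^j}\Big(1+\frac{2\|T\|\sqrt n}{\varepsilon}\Big)^n. \tag{2.1}$$

*Proof.* At the cost of the factor $2^{R+1}$, we may fix the bit string and replace $\mathbb P$ by the law of $G$. Condition on all $G_l$ with $l\ne j$. Then $f=f_0+Ag$, where $f_0$ is fixed and $Ag=G_j/(4j^2)$ with $\|A\|\le1$.

Each query is an affine function of $g$ determined by the earlier answers. By induction on the queries, the conditional law of $g$ given all answers is a translate of the standard Gaussian law on a subspace $H$ of codimension at most $n$. Let $P_H$ be the orthogonal projection onto $H$. By (A1), the conditional probability of success is at most $\Pr(\|TAP_Hg\|\le\varepsilon)$.

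For each fixed $H$, independence gives
$$2^{-2^j}\ge\Pr(\|TAg\|\le2\varepsilon)\ge\Pr(\|TAP_Hg\|\le\varepsilon)\,\Pr\big(|P_{H^\perp}g|\le\varepsilon/\|T\|\big).$$
A scalar standard Gaussian lies in $[-x,x]$ with probability at least $x/(x+2)$. Hence the last factor is at least $(1+2\|T\|\sqrt n/\varepsilon)^{-n}$. ∎

### 2.2 The rate of the hardest Gaussian prior

**Theorem 2.3.**

*(i) The prior $\mathbb P$ satisfies Theorem 1.6(i). Under its image on $\mathcal S$, every codec attains each rate $s>s^{\mathrm G}$ only on a null set.*

*(ii) For every Gaussian prior and every $0\le s<s^{\mathrm G}$, some codec attains the rate $s$ almost surely.*

*Consequently, a Gaussian prior exhibiting a phase transition exists if and only if $s^{\mathrm G}=s^*$.*

*Proof.* (i) Choose $s^{\mathrm G}<s'<s$. Infinitely many $j$ satisfy $r_{2^j}(T)\ge2^{-js'}$. For these $j$, take $R=n=\lfloor2^j/j^2\rfloor$ and $\varepsilon=\varepsilon_j$. The right-hand side of (2.1) is $2^{-2^j+O(2^j/j)}$, which tends to zero, while $n^s\varepsilon_j\to\infty$.

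Thus, for each $M\in\mathbb N$, the set on which the error is at most $Mn^{-s}$ for all $n$ has outer measure zero. Take the union over $M$. For a codec, the sets estimated in (2.1) are preimages of finite unions of balls in $X$, so the conclusion also holds for the image measure on $\mathcal S$. For randomized algorithms, Fubini's theorem shows that the average error is at least $\varepsilon_j/2$ for all large $j$ in our sequence.

(ii) This is the standard argument of [11, 5]. Let $G\ne0$ be a centered Radon Gaussian vector, let $\mu$ be the law of $TG$, and let $\mathcal K$ be the unit ball of the Cameron–Martin space of $\mu$. Put $\varepsilon=2\|G\|_{L^2(E)}\,r_n(T)$. The partial sums of a series expansion of $G$ converge almost surely and have $L^2$-norm at most that of $G$. Hence $\mu(\varepsilon\mathcal B_X)\ge2^{-n}$.

By (A2), the set $\varepsilon\mathcal B_X+3\sqrt n\,\mathcal K$ has measure at least $1-e^{-n}$. Also by (A2), each $\varepsilon$-ball centered in $3\sqrt n\,\mathcal K$ has measure at least $e^{-9n/2}2^{-n}\ge2^{-8n}$. A maximal disjoint family of such balls therefore has at most $2^{8n}$ members. The balls of radius $3\varepsilon$ with the same centers cover a set of measure at least $1-e^{-n}$.

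Given $R$ bits, take $n=\lfloor R/8\rfloor$ and encode by a nearest center. The Borel–Cantelli lemma gives the claim. ∎

## 3 Proof of the entropy inequality

In Sections 3.1–3.3, the constants $c$ and $C$ are independent of all dimensions, indices and operators.

### 3.1 Two norms on Gaussian vectors

For $A:\mathbb R^m\to Y$ let $\ell(A)=(\mathbb E\|Ag\|^2)^{1/2}$. The *linear part* of $\xi=\xi(g)\in L^2(Y)$ is the operator $v\mapsto\mathbb E[\langle g,v\rangle\xi]$. Define
$$\ell_\flat(A)=\inf\{\|\xi\|_{L^2(Y)}:\xi\text{ has linear part }A\}.$$
Both $\ell$ and $\ell_\flat$ are norms, and $\|A\|\le\ell_\flat(A)\le\ell(A)$.

Let $K(Y)$ be the least constant such that $\ell\le K(Y)\ell_\flat$ for all $m$. By Pisier's theorem (A5), $Y$ is K-convex exactly when $K(Y)<\infty$. The constant does not increase on passing to subspaces. Using $\ell_\flat$ on $X^*$ will allow us to make no K-convexity assumption on $X$.

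Smoothness enters only through the inequality
$$\|\xi+\eta\|_{L^2(Y)}^p\le\|\xi\|_{L^2(Y)}^p+C_*\|\eta\|_{L^2(Y)}^p\qquad\text{whenever }\mathbb E[\eta\mid\xi]=0. \tag{3.1}$$
We renorm $E$ and $X$, which changes $e_n$ and $r_n$ only by constant factors. By (A7), inequality (3.1) then holds for all subspaces of $E$. It also holds, with exponent $q'$, for the duals of all subspaces of $X$. One constant $C_*$ serves for all of these spaces.

**Lemma 3.1.** *Let $\nu$ be $\ell$ or $\ell_\flat$.*

*(i) If $OO^*=I$, then $\nu(AO^*)\le\nu(A)$ and $\nu(A_0O)=\nu(A_0)$.*

*(ii) If $Y$ satisfies (3.1), then $\nu([A,A'])^p\le\nu(A)^p+C_*\nu(A')^p$.*

*Proof.* If $\xi$ has linear part $A$, then $\mathbb E[\xi\mid Og]$, as a function of $Og$, has linear part $AO^*$. If $\xi_0$ has linear part $A_0$, then $\xi_0(Og)$ has linear part $A_0O$. Neither operation increases the norm. Since $A_0=(A_0O)O^*$, this proves (i).

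For (ii), let $\xi,\xi'$ have linear parts $A,A'$. Replacing $\xi'$ by its odd part preserves its linear part and does not increase its norm. For independent $g,g'$, the vector $\xi(g)+\xi'(g')$ has linear part $[A,A']$, and (3.1) applies.

For $\nu=\ell$, use the same arguments with linear functions. ∎

### 3.2 Operators into Euclidean space

**Lemma 3.2.** *Let $h$ be a seminorm on an $m$-dimensional Euclidean space, and let $\delta>0$ satisfy $\Pr(h(g)\le\delta)\ge4^{-m}$. Then there is an orthogonal projection $P$ of rank at least $m/2$ with $\mathbb Eh(Pg)\le C\delta\log(2m)$.*

*Proof.* See Appendix B. ∎

**Proposition 3.3.** *Let $Y$ be finite-dimensional and satisfy (3.1). Let $V:Y\to\mathbb R^N$ and $w>0$ satisfy*
$$\ell(V^*P)\le w\,(\operatorname{rank}P)^{1-1/p}$$
*for all nonzero orthogonal projections $P$. Then, for all $k\ge0$,*
$$e_k(V)\le Cw\log^2(2N)\,(k+1)^{1/2-1/p}.$$

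*Proof.* Let $0<\varepsilon<e_k(V)$. There are $2^k+1$ points of $\mathcal B_Y$ whose images have mutual distances greater than $\varepsilon$. Let $M$ consist of these points and their negatives, so that $|M|\le2^b$ with $b=k+2$. Define the seminorm
$$h(v)=\max_{x\in M}\langle Vx,v\rangle\le\|V^*v\|.$$
By Sudakov's inequality (A4), $\mathbb Eh(g)\ge c\varepsilon\sqrt{k+1}$. It therefore suffices to show that
$$\mathbb Eh(g)\le Cw\,b^{1-1/p}\log^2(2N). \tag{3.2}$$

**Step 1** *(A small ball estimate from a martingale).* Let $H\subset\mathbb R^N$ have dimension $m\ge b$, and let $g$ be standard Gaussian in $H$. Start with the trivial $\sigma$-algebra $\mathcal F_0$. Given $\mathcal F_i$, put $\hat g_i=\mathbb E[g\mid\mathcal F_i]$, and let $x_{i+1}$ be the first element of $M$, in a fixed ordering, that maximizes $\langle Vx,g-\hat g_i\rangle$. Let $\mathcal F_{i+1}$ be generated by $x_1,\dots,x_{i+1}$.

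The martingale differences $d_{i+1}=x_{i+1}-\mathbb E[x_{i+1}\mid\mathcal F_i]$ have norm at most $2$, and
$$\mathbb E\langle Vd_{i+1},g\rangle=\mathbb E\langle Vx_{i+1},g-\hat g_i\rangle=\mathbb Eh(g-\hat g_i).$$
Take $t=\lfloor m/b\rfloor$. The Cauchy–Schwarz inequality, (3.1) and the hypothesis give
$$\sum_{i=0}^{t-1}\mathbb Eh(g-\hat g_i)\le\Big\|\sum_{i=1}^td_i\Big\|_{L^2(Y)}\ell(V^*P_H)\le2(C_*t)^{1/p}\,w\,m^{1-1/p}.$$
Since $m/t\le2b$, some $i<t$ satisfies $\mathbb Eh(g-\hat g_i)\le\delta/2$, where $\delta=Cwb^{1-1/p}$.

The vector $\hat g_i$ takes at most $2^{bi}\le2^m$ values. Markov's inequality, a union bound and (A1) yield
$$\Pr(h(g)\le\delta)\ge2^{-m-1}\ge4^{-m}.$$

**Step 2** *(Halving).* Note that $\delta$ does not depend on $m$. By Step 1 and Lemma 3.2, every subspace $H$ of dimension at least $b$ contains a subspace $H'$ of at least half its dimension with $\mathbb Eh(P_{H'}g)\le C\delta\log(2N)$.

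Start from $H=\mathbb R^N$ and repeatedly replace $H$ by the orthogonal complement of $H'$ in $H$. After at most $1+\log_2N$ steps, the remaining subspace has dimension less than $b$. By hypothesis it contributes at most $wb^{1-1/p}$. The triangle inequality gives (3.2). ∎

**Corollary 3.4.** *Let $Y$ be as above. Suppose that $V:Y\to\mathbb R^N$ and $\Lambda>0$ satisfy*
$$\log\det\big(I+(VA)^*VA\big)\le\Lambda\,\ell_\flat(A)^p$$
*for all $m$ and all $A:\mathbb R^m\to Y$. Then, for all $k\ge0$,*
$$e_k(V)+e_k(V^*)\le C\Lambda^{1/p}\log^3(2N)\,(k+1)^{1/2-1/p}.$$

*Proof.* Let $\ell_\flat(A)\le1$. Applying the hypothesis to $tA$ gives $i\log(1+t^2\sigma_i(VA)^2)\le\Lambda t^p$. With $t=(i/\Lambda)^{1/p}$ we obtain $\sigma_i(VA)\le2(\Lambda/i)^{1/p}$.

Let $P$ be an orthogonal projection of rank $m$. By duality there is $\xi$ of norm one in $L^2(Y)$ with $\ell(V^*P)=\mathbb E\langle PV\xi,g\rangle$. If $A$ is the linear part of $\xi$, then
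$$\ell(V^*P)=\operatorname{tr}(PVA)\le\sum_{i\le m}\sigma_i(VA)\le C\Lambda^{1/p}\log(2N)\,m^{1-1/p}.$$
Proposition 3.3 now bounds $e_k(V)$. The duality theorem (A6) transfers the bound to $V^*$. ∎

### 3.3 Proof of Theorem 1.4

We first show that small ball radii control the correlations between Gaussian vectors in $E$ and in $X^*$.

**Lemma 3.5.** *Let $E,X$ be finite-dimensional, and let $A:\mathbb R^N\to E$ and $B:\mathbb R^N\to X^*$. For $1\le k\le N$ and $m\ge1$, the singular values of $Z=B^*TA$ satisfy*
$$\sigma_1\cdots\sigma_k\le2^m\Big(C\,\ell(A)\,\ell_\flat(B)\,r_m(T)\,\frac{\log(2k)}k\Big)^k .$$

*Proof.* Assume $\sigma_k>0$. Restrict $A$ and $B$ to the spans of the first $k$ right and left singular vectors, respectively. By Lemma 3.1(i), we may thus assume $N=k$ and $|\det Z|=\sigma_1\cdots\sigma_k$.

Let $X_1$ be the range of $TA$, which has dimension $k$, and let $Q:X^*\to X_1^*$ be the restriction map. By (A5),
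$$\ell(QB)\le C\log(2k)\,\ell_\flat(QB)\le C\log(2k)\,\ell_\flat(B).$$
The body $D=B^*(\mathcal B_{X_1})$ has support function $v\mapsto\|QBv\|$. Urysohn's inequality (A4) gives $\operatorname{vol}(D)^{1/k}\le C\ell_\flat(B)\log(2k)/k$.

For every $\varepsilon>\ell(A)r_m(T)$,
$$2^{-m}<\Pr(\|TAg\|<\varepsilon)\le\Pr(Zg\in\varepsilon D)\le\frac{\varepsilon^k\operatorname{vol}(D)}{|\det Z|}.$$
The claim follows. ∎

*Proof of Theorem 1.4.* If $e_k(T)>\varepsilon$, then $\mathcal S$ contains $2^k+1$ points at mutual distances greater than $\varepsilon$. Hence the restriction of $T$ to some finite-dimensional subspace has $k$-th entropy number at least $\varepsilon/2$. Restricting $T$ does not increase $r_m(T)$, and we may replace $X$ by the range of the restriction.

We may therefore assume that $E$ and $X$ have dimension at most $N<\infty$, provided our constants depend only on $p,q,\beta,C_*$ and, in the K-convex case, on $K(E)$.

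Fix $n$ and exponents $\theta<\alpha<\gamma<\beta$. We may assume that
$$\rho=\sup_{m\ge n}(m/n)^\beta r_m(T)$$
is finite. For $j\ge0$ set
$$n_j=2^jn,\qquad\lambda_j=\frac{\rho\log(2n)}n\,2^{-j(1+\alpha)}.$$
For a matrix $Z$ define
$$F_j(Z)=\log\det(I+\lambda_j^{-2}ZZ^*),\qquad F(Z)=\sum_{j\ge0}\frac{F_j(Z)}{n_j}.$$
The series converges locally uniformly. We shall maximize
$$J(A,B)=F(B^*TA)-\ell(A)^p-\ell_\flat(B)^{q'}$$
over $A:\mathbb R^N\to E$ and $B:\mathbb R^N\to X^*$. The maximizer will give a multiscale decomposition of $T$, which takes the place of a wavelet expansion.

**Step 1** *(Existence and size of a maximizer).* Let $Z=B^*TA$, $a=\ell(A)$ and $b=\ell_\flat(B)$. Fix $j$ and put $t=Cab\,2^{j(1+\alpha)}$ with $C$ sufficiently large.

For $k\le n$, Lemma 3.5 with $m=n$ gives
$$\prod_{i\le k}\frac{\sigma_i}{\lambda_j}\le2^n\Big(\frac{tn}k\Big)^k\le\big(2e\max\{1,t\}\big)^n .$$
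Since $1+x^2\le2\max\{1,x^2\}$, the first $n$ singular values contribute at most $Cn(1+\log\max\{1,t\})$ to $F_j(Z)$.

For $k>n$, use Lemma 3.5 with $m=k$, together with $\log(2k)\le C\log(2n)(k/n)^{\beta-\gamma}$. This gives $\sigma_k/\lambda_j\le t(k/n)^{-1-\gamma}$. These singular values therefore contribute at most
$$n\int_0^\infty\log(1+t^2x^{-2-2\gamma})\,dx=Cn\,t^{1/(1+\gamma)}.$$

Thus $F_j(Z)\le Cn(1+t^{1/(1+\gamma)})$. Summing over $j$ and using $\alpha<\gamma$, we find
$$F(Z)\le C\big(1+(ab)^{1/(1+\gamma)}\big)\le C\Big(1+(a^p+b^{q'})^{\frac{1+\theta}{1+\gamma}}\Big).$$
The last exponent is less than one, so $J$ attains its maximum.

Fix a maximizer $(A,B)$ from now on, and let $Z=B^*TA$. Since $J(A,B)\ge J(0,0)=0$, we have $a^p+b^{q'}\le C$ and $F(Z)\le C$. In particular,
$$F_j(Z)\le Cn_j\qquad(j\ge0). \tag{3.3}$$

**Step 2** *(The optimality condition).* Let $A'$ and $B'$ map arbitrary finite-dimensional Euclidean spaces into $E$ and $X^*$, and put
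$$\widetilde Z=[B,B']^*\,T\,[A,A'].$$
Since $[A,A']$ has rank at most $N$, it equals $A_1O$ with $A_1:\mathbb R^N\to E$ and $OO^*=I$. The same holds for $[B,B']$. These factors $O$ change neither the two norms nor the nonzero singular values. Maximality and Lemma 3.1 therefore give
$$F(\widetilde Z)-F(Z)\le C_*\big(\ell(A')^p+\ell_\flat(B')^{q'}\big).$$

By the Cauchy–Binet formula,
$$\det(I+\lambda^{-2}ZZ^*)=\sum_{k\ge0}\lambda^{-2k}\sum_{M}(\det M)^2, \tag{3.4}$$
where $M$ ranges over the $k\times k$ submatrices of $Z$. Hence $F_j(\widetilde Z)\ge F_j(Z)$ for every $j$. It follows that, for each $j$ separately,
$$F_j(\widetilde Z)-F_j(Z)\le C_*n_j\big(\ell(A')^p+\ell_\flat(B')^{q'}\big). \tag{3.5}$$

**Step 3** *(The maximizer has full rank).* Suppose that $k=\operatorname{rank}Z<\operatorname{rank}T$. Choose surjective operators $A_0,B_0$ onto $E,X^*$ with $\ell(A_0)=\ell_\flat(B_0)=1$. Take $A'=tA_0$ and $B'=t'B_0$ with $0<t,t'\le1$.

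For $t=t'=1$, the matrix $\widetilde Z$ has rank greater than $k$. A nonsingular $k\times k$ submatrix of $Z$ (empty if $k=0$) can therefore be bordered to a nonsingular submatrix of $\widetilde Z$ of size $k+1$. This submatrix uses at most one new row and one new column. For general $t,t'$, its determinant thus has modulus at least a fixed positive multiple of $tt'$.

By (3.4), for all large $j$,
$$F_j(\widetilde Z)-F_j(Z)\ge2\log(tt'/\lambda_j)-C_0,$$
where $C_0$ does not depend on $j,t,t'$. Take $t=n_j^{-1/p}$ and $t'=n_j^{-1/q'}$. The right-hand side of (3.5) is then $2C_*$. But $tt'/\lambda_j$ is a fixed multiple of $2^{j(\alpha-\theta)}$, which tends to infinity. This is a contradiction.

Hence $\operatorname{rank}Z=\operatorname{rank}T$. We claim that
$$T=TA\,Z^+B^*T, \tag{3.6}$$
where $Z^+$ is the pseudoinverse. Indeed, factor $T=U_1U_2$ through $\mathbb R^{\operatorname{rank}T}$. Then $B^*U_1$ is injective and $U_2A$ is surjective. So $Z^+=(U_2A)^+(B^*U_1)^+$, and (3.6) follows.

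**Step 4** *(Decomposition of $T$).* Write $Z=\sum_i\sigma_iu_iv_i^*$ with $\sigma_i>0$, and group the indices as
$$I_0=\{i:\sigma_i>\lambda_0\},\qquad I_j=\{i:\lambda_j<\sigma_i\le\lambda_{j-1}\}\quad(j\ge1).$$
By (3.3), $|I_j|\le Cn_j$. For nonempty $I_j$, define $V_j:E\to\mathbb R^{I_j}$ and $W_j:X^*\to\mathbb R^{I_j}$ by
$$V_jx=\bigg(\frac{\langle B^*Tx,u_i\rangle}{\sqrt{\lambda_j^2+\sigma_i^2}}\bigg)_{i\in I_j},\qquad W_jy=\bigg(\frac{y(TAv_i)}{\sqrt{\lambda_j^2+\sigma_i^2}}\bigg)_{i\in I_j}.$$
Let $D_j$ be the diagonal matrix with entries $(\lambda_j^2+\sigma_i^2)/\sigma_i\in[\lambda_j,2\sigma_i]$ for $i\in I_j$. Then (3.6) becomes the finite sum
$$T=\sum_jT_j,\qquad T_j=W_j^*D_jV_j .$$

Apply (3.5) with $B'=0$, and write $Z'=B^*TA'$. We obtain
$$\log\det\big(I+(V_jA')^*V_jA'\big)\le\log\det\big(I+Z'^*(\lambda_j^2I+ZZ^*)^{-1}Z'\big)\le C_*n_j\,\ell(A')^p. \tag{3.7}$$
Symmetrically,
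$$\log\det\big(I+(W_jB')^*W_jB'\big)\le C_*n_j\,\ell_\flat(B')^{q'}.$$
Corollary 3.4, applied to $X^*$ with exponent $q'$, gives
$$e_k(W_j^*)\le C\log^3(2n_j)\,n_j^{1/q'}(k+1)^{1/2-1/q'}. \tag{3.8}$$

We also have, for $0\le k\le n$,
$$e_k(V_j)\le C\kappa_n\log^3(2n_j)\,n_j^{1/p}(k+1)^{1/2-1/p}. \tag{3.9}$$
In the K-convex case this follows from (3.7), the inequality $\ell\le K(E)\ell_\flat$ and Corollary 3.4. In the other case $p=1$. There we apply (3.7) to the maps $A':\mathbb R\to E$, $v\mapsto vx/n_j$, with $x\in\mathcal B_E$. This gives $\|V_j\|\le Cn_j$, which implies (3.9) because $\kappa_n=\sqrt n$.

**Step 5** *(Summation).* For $j\ge1$ we have $\|D_j\|\le C\lambda_j$. Take $k_j=\lfloor n/j^2\rfloor$. By (3.8) and (3.9),
$$
\begin{aligned}
e_{2k_j}(T_j)&\le C\kappa_n\log^6(2n_j)\,\lambda_jn_j^{1+\theta}(k_j+1)^{-\theta}\\
&\le C\kappa_n\,\rho\log^7(2n)\;j^82^{-j(\alpha-\theta)}.
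\end{aligned}
$$

For $j=0$, all semi-axes of the ellipsoid defined by $D_0$ are at least $\lambda_0$. By volume comparison, it is covered by at most $\prod_{i\in I_0}(6\sigma_i/\lambda_0)$ balls of radius $\lambda_0$. By (3.3), this number is at most $2^{Cn}$. Using (3.8) and (3.9) with $k=n$, we obtain
$$e_{Cn}(T_0)\le C\kappa_n\log^6(2n)\,n\lambda_0=C\kappa_n\,\rho\log^7(2n).$$

Finally, $\sum_{j\ge1}2k_j\le4n$ and $\sum_{j\ge1}j^82^{-j(\alpha-\theta)}<\infty$. Adding the estimates proves the theorem. ∎

### 3.4 Proof of the remaining positive results

*Proof of Theorem 1.5(i), (ii).* The lower bounds are Lemma 2.1. Suppose that $s^{\mathrm G}>\theta$, and let $\theta<\beta<s^{\mathrm G}$. The supremum in Theorem 1.4 is then $O(n^{-\beta})$. Hence $s^*\ge\beta$ in the K-convex case, and $s^*\ge\beta-\frac12$ in general. Let $\beta\uparrow s^{\mathrm G}$, taking $p=1$ for (ii). ∎

*Proof of Theorem 1.2 and Theorem 1.6(ii).* If $s^*\ge\theta$, then $s^{\mathrm G}=s^*$ by Theorem 1.5(i). So the prior of Section 2.1 exhibits a phase transition by Theorem 2.3.

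Now assume that $s^*>\theta$ and that $\mathcal S$ carries a critical measure. Applying its small ball bound to a covering of $\mathcal S$ shows that $e_n(T)=n^{-s^*+o(1)}$. We claim that
$$r_n(T)\ge n^{-s^*-o(1)}. \tag{3.10}$$

Fix $\beta\in(\theta,s^*)$ and $\delta>0$. Choose $\eta>0$ so small that $\delta(s^*-\beta-\eta)\ge2\eta$. Lemma 2.1 gives $r_m(T)\le Cm^{-s^*+\eta}$, and therefore
$$\sup_{m\ge n^{1+\delta}}(m/n)^\beta r_m(T)\le Cn^{-s^*-\eta}.$$
By Theorem 1.4, the supremum over all $m\ge n$ is at least $n^{-s^*-o(1)}$. For large $n$ it must therefore come from the range $m<n^{1+\delta}$, where it is at most $n^{\beta\delta}r_n(T)$. Since $\delta$ is arbitrary, (3.10) follows.

Let $s>s^*$, and let $j$ be the least integer with $2^j\ge\varepsilon^{-1/s}+1$. By (3.10), we have $\varepsilon\le\varepsilon_j$ once $\varepsilon$ is small. Thus (2.1) gives Theorem 1.6(ii). The case $R=n=0$ says that the prior is critical. ∎

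## 4 Examples

### 4.1 Sobolev spaces on arbitrary open sets

**Corollary 4.1.** *Let $\Omega\subset\mathbb R^d$ be any open set, and let $k\in\mathbb N$, $1<u<\infty$ and $1<v\le\infty$. Let $E$ be a closed subspace of $W^{k,u}(\Omega)$, and let $T$ be a bounded linear operator from $E$ into an $L^v$-space with $s^*<\infty$. Then Theorem 1.2 holds with*
$$\theta=\Big(\frac1u-\frac12\Big)_++\Big(\frac12-\frac1v\Big)_+ .$$

*Proof.* The space $E$ is isomorphic to a subspace of an $L^u$-space, so it is $\min\{u,2\}$-smooth. The target is $\max\{v,2\}$-uniformly convex. ∎

This includes embeddings on irregular domains, traces, linear solution operators, and classes constrained by a linear differential equation. For $u\ge2\ge v$, the only condition on $s^*$ in part (i) is that it be finite.

For a compact embedding $W^{k,u}(\Omega)\to L^2(\Omega)$ on a bounded Lipschitz domain, $s^*=k/d$. The condition $s^*>\theta$ then reads $k>d(\frac1u-\frac12)_+$, which is the hypothesis of [8].

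### 4.2 Classes below the threshold

**Lemma 4.2.** *Let $b>1/q$, and let $\zeta_i$, $i\ge1$, be centered jointly Gaussian variables with standard deviations at most $i^{-b}$. Then, with $C=C(b,q)$ and for all $n\ge1$,*
$$\Pr\big(\|\zeta\|_{\ell^q}\le Cn^{1/q-b}\big)\ge e^{-Cn}.$$

*Proof.* Choose $1/q<b'<b$ and put $a_i=n^{-b}\min\{1,(i/n)^{-b'}\}$. Then $\|a\|_{\ell^q}\le Cn^{1/q-b}$.

For a scalar standard Gaussian $g$, let $\psi(x)=\Pr(|g|\le\min\{x^b,x^{b-b'}\})$. The function $-\log\psi$ is decreasing and integrable on $(0,\infty)$. By Šidák's inequality (A1),
$$\Pr(|\zeta_i|\le a_i\text{ for all }i)\ge\prod_i\psi(i/n)\ge\exp\Big(n\int_0^\infty\log\psi\Big).\qquad∎$$

**Proposition 4.3.** *Let $0<s<\theta$, and let $T:\ell^p\to\ell^q$ multiply the $i$-th coordinate by $(\log_2(i+1))^{-s}$. Then $e_n(T)=n^{-s+o(1)}$ and $s^{\mathrm G}\ge\theta$.*

*Proof.* The entropy estimate is known [12], and we include a short argument. The images of the first $2^n+1$ unit vectors have mutual distances at least $(n+1)^{-s}$, which gives the lower bound.

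For the upper bound, let $x\in\mathcal B_{\ell^p}$ and group the indices according to $2^l\le\log_2(i+1)<2^{l+1}$. Discarding all groups with $2^l>n$ causes an error of at most $n^{-s}$. In each remaining group, keep the $\lceil n2^{-l}\rceil$ largest entries, or all entries if there are fewer. By Stechkin's inequality, the error in that group is at most
$$2^{-ls}(n2^{-l})^{-\theta}\le n^{-s}.$$
The positions of the retained entries, and their values to precision $n^{-s-1}$, take $O(n\log n)$ bits. The total error is $O(n^{-s}\log n)$.

Now let $G$ be a centered Gaussian vector in $\ell^p$ with $\mathbb E\|G\|^2\le1$. The standard deviations $\tau_i$ of its coordinates satisfy $\sum_i\tau_i^p\le C$. Their decreasing rearrangement is therefore at most $Ci^{-1/p}$. Since $\|TG\|_{\ell^q}\le\|G\|_{\ell^q}$, Lemma 4.2 with $b=1/p$ gives $r_n(T)=O(n^{-\theta})$. ∎

By Theorem 2.3, no Gaussian prior exhibits a phase transition for this class. Letting $p\downarrow1$ shows that the threshold $1-1/q$ for K-convex spaces cannot be lowered either.

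### 4.3 Spaces that are not K-convex

**Proposition 4.4.** *If $E$ is not K-convex, then for every $s>0$ there is $T:E\to\ell^2$ with $e_n(T)=n^{-s+o(1)}$ and $s^{\mathrm G}=s+\frac12$.*

*Proof.* Fix $m$. Choose unit vectors $z_1,\dots,z_N\in\mathbb R^m$ whose absolutely convex hull contains $\frac12\mathcal B_{\mathbb R^m}$. By (A5), there are $x_1,\dots,x_N\in\mathcal B_E$ with $\|\sum a_ix_i\|\ge\frac12\sum|a_i|$ for all scalars $a_i$. On their span $E_1$, define $Qx_i=z_i$.

Every $A:\mathbb R^m\to E_1$ has the form $Av=\sum_i\langle v,w_i\rangle x_i$, and
$$|\operatorname{tr}(QA)|\le\sum_i|w_i|\le2\sqrt{\pi/2}\;\mathbb E\|Ag\|\le3\ell(A).$$
By the Hahn–Banach theorem, this functional extends with the same bound to all $A:\mathbb R^m\to E$. The extension has the form $\operatorname{tr}(Q_mA)$, where $Q_m:E\to\mathbb R^m$ extends $Q$.

Composing $A$ with contractions and using (A3), we obtain
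$$\sum_i\sigma_i(Q_mA)\le3\ell(A) \tag{4.1}$$
for operators $A$ on any finite-dimensional Euclidean space. In particular $\|Q_m\|\le3$. By construction, $Q_m(\mathcal B_E)\supset\frac12\mathcal B_{\mathbb R^m}$.

Define
$$Tx=(2^{-js}Q_{2^j}x)_{j\ge0}\in\Big(\bigoplus_j\mathbb R^{2^j}\Big)_{\ell^2}.$$
Projecting onto one block and comparing volumes gives $e_{2^j}(T)\ge2^{-js}/4$. Conversely, the blocks with index at least $j$ have total norm $O(2^{-js})$. The others have total dimension less than $2^j$ and can be encoded to this accuracy with $O(j2^j)$ bits. Hence $e_n(T)=n^{-s+o(1)}$.

Let $\ell(A)\le1$. By (4.1), for each $j$ the operator $TA$ is the sum of an operator of rank less than $2^j$ and an operator of nuclear norm at most $C2^{-js}$. It follows that $\sigma_i(TA)\le Ci^{-1-s}$. Lemma 4.2, applied in a basis of singular vectors with $q=2$ and $b=1+s$, gives $r_n(T)=O(n^{-s-1/2})$. Thus $s^{\mathrm G}\ge s+\frac12$, and Theorem 1.5(ii) gives equality. ∎

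*Proof of Theorem 1.5(iii).* For (i), use Proposition 4.3 if $s<\theta$. If $s\ge\theta$, use the diagonal operator on $\ell^2$ with entries $i^{-s}$.

For (ii), use Proposition 4.4 with $E=\ell^1$ if $s+\frac12\ge1-\frac1q$. Otherwise use Proposition 4.3 with $p=1$. ∎

## Appendix A. Classical results used in the proofs

For (A1) and (A2) see [3]. For (A3)–(A5) see [21, Chapters 1–3 and 5].

**(A1)** *Anderson and Šidák.* If $G$ is centered Gaussian and $D$ is closed, convex and symmetric, then $\Pr(G\in x+D)\le\Pr(G\in D)$ for all $x$. Centered jointly Gaussian variables satisfy
$$\Pr(|\zeta_i|\le a_i\text{ for all }i)\ge\prod_i\Pr(|\zeta_i|\le a_i).$$

**(A2)** *Borell and Cameron–Martin.* Let $\mu$ be a centered Radon Gaussian measure with Cameron–Martin unit ball $\mathcal K$. Let $D$ be closed and symmetric, and let $\Phi$ be the standard normal distribution function. For $t>0$ and $z\in t\mathcal K$,
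$$\mu(D+t\mathcal K)\ge\Phi\big(\Phi^{-1}(\mu(D))+t\big),\qquad\mu(z+D)\ge e^{-t^2/2}\mu(D).$$

**(A3)** *Contraction.* For a seminorm $h$, a matrix $O$ and $r\in\{1,2\}$, we have $\mathbb Eh(Og)^r\le\|O\|^r\,\mathbb Eh(g)^r$.

**(A4)** *Urysohn and Sudakov.* Put $w(D)=\mathbb E\sup_{x\in D}\langle x,g\rangle$. A compact convex set $D\subset\mathbb R^m$ satisfies $\operatorname{vol}(D)^{1/m}\le Cw(D)/m$. A finite $\varepsilon$-separated set satisfies $w(D)\ge c\varepsilon\sqrt{\log|D|}$.

**(A5)** *Pisier; Figiel and Tomczak-Jaegermann.* We have $K(Y)=\infty$ if and only if $Y$ contains a $2$-isomorphic copy of $\ell^1_N$ for every $N$ [20]. If $\dim Y=m$, then $K(Y)\le C\log(2m)$, and some isomorphism $A:\mathbb R^m\to Y$ satisfies
$$\ell(A)\,\ell\big((A^{-1})^*\big)\le Cm\log(2m).$$

**(A6)** *Artstein, Milman and Szarek* [1]. There is a universal integer $C$ such that $e_{Ck}(V^*)\le Ce_k(V)$ for every operator $V$ into a Euclidean space and every $k\ge0$.

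**(A7)** *Smoothness.* If a space has modulus of convexity at least $ct^q$, its dual has modulus of smoothness $O(t^{q'})$. If $Y$ has modulus of smoothness $O(t^p)$ with $1<p\le2$, so does $L^2(Y)$ [22, Section 1.e]. Consequently [19, 2], in $L^2(Y)$,
$$\|\xi+\eta\|^p+\|\xi-\eta\|^p\le2\|\xi\|^p+C_*\|\eta\|^p .$$
The constants depend only on the exponents and the constants in the moduli. If $\mathbb E[\eta\mid\xi]=0$, Jensen's inequality gives $\|\xi-\eta\|\ge\|\xi\|$, and (3.1) follows. For $p=1$, (3.1) is the triangle inequality.

## Appendix B. Proof of Lemma 3.2

Adding a sufficiently small multiple of $|\cdot|$ to $h$, we may assume that $h$ is a norm with $\Pr(h(g)\le2\delta)\ge2^{-2m-1}$. Let $h^*$ be the dual norm. By (A5), polar decomposition and scaling, there is a positive definite matrix $A$ with
$$\mathbb Eh(Ag)\le C\log(2m),\qquad\mathbb Eh^*(A^{-1}g)\le m.$$

Let $a$ be a median eigenvalue of $A$. Let $P_+$ and $P_-$ be the spectral projections for the eigenvalues at least $a$ and at most $a$, respectively. Both have rank at least $m/2$. By (A3),
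$$\mathbb Eh(P_+g)\le\frac{C\log(2m)}a,\qquad\mathbb Eh^*(P_-g)\le am.$$

Put $d=\operatorname{rank}P_-$ and $D=P_-\{x:h(x)\le2\delta\}$. In the range of $P_-$, the body $D$ has Gaussian measure, and hence volume, at least $2^{-2m-1}$. Moreover $w(D)\le2\delta am$. By (A4),
$$2^{-6}\le\operatorname{vol}(D)^{1/d}\le\frac{C\delta am}d\le C\delta a.$$
Thus $1/a\le C\delta$, and $P=P_+$ has the required properties. ∎

## References

1. S. Artstein, V. Milman, S. J. Szarek, *Duality of metric entropy*, Ann. of Math. 159 (2004).
2. K. Ball, E. A. Carlen, E. H. Lieb, *Sharp uniform convexity and smoothness inequalities for trace norms*, Invent. Math. 115 (1994).
3. V. I. Bogachev, *Gaussian Measures*, American Mathematical Society, 1998.
4. B. Carl, *Entropy numbers, s-numbers, and eigenvalue problems*, J. Funct. Anal. 41 (1981).
5. S. Dereich, F. Fehringer, A. Matoussi, M. Scheutzow, *On the link between small ball probabilities and the quantization problem for Gaussian measures on Banach spaces*, J. Theoret. Probab. 16 (2003).
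6. D. L. Donoho, *Counting bits with Kolmogorov and Shannon*, technical report, Stanford University, 2000.
7. Y. Gordon, H. König, C. Schütt, *Geometric and probabilistic estimates for entropy and approximation numbers of operators*, J. Approx. Theory 49 (1987).
8. P. Grohs, A. Klotz, F. Voigtlaender, *Phase transitions in rate distortion theory and deep learning*, arXiv:2008.01011; Found. Comput. Math. 23 (2023).
9. S. Heinrich, *Lower bounds for the complexity of Monte Carlo function approximation*, J. Complexity 8 (1992).
10. D. Krieg, E. Novak, M. Ullrich, *On the power of adaption and randomization*, arXiv:2406.07108.
11. J. Kuelbs, W. V. Li, *Metric entropy and the small ball problem for Gaussian measures*, J. Funct. Anal. 116 (1993).
12. T. Kühn, *Entropy numbers of general diagonal operators*, Rev. Mat. Complut. 18 (2005).
13. R. J. Kunsch, *Bernstein numbers and lower bounds for the Monte Carlo error*, in Monte Carlo and Quasi-Monte Carlo Methods, Springer, 2016.
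14. D. R. Lewis, *Ellipsoids defined by Banach ideal norms*, Mathematika 26 (1979).
15. W. V. Li, W. Linde, *Approximation, metric entropy and small ball estimates for Gaussian measures*, Ann. Probab. 27 (1999).
16. V. Maiorov, R. Meir, J. Ratsaby, *On the approximation of functional classes equipped with a uniform measure using ridge functions*, J. Approx. Theory 99 (1999).
17. H. Matt, E. Riegler, F. Voigtlaender, *Maximally spread out measures and implications for phase transitions in approximation theory*, arXiv:2608.30549.
18. V. D. Milman, G. Pisier, *Gaussian processes and mixed volumes*, Ann. Probab. 15 (1987).
19. G. Pisier, *Martingales with values in uniformly convex spaces*, Israel J. Math. 20 (1975).
20. G. Pisier, *Holomorphic semi-groups and the geometry of Banach spaces*, Ann. of Math. 115 (1982).
21. G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press, 1989.
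22. J. Lindenstrauss, L. Tzafriri, *Classical Banach Spaces II*, Springer, 1979.
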